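\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Does Whittle's Index Discount Stale Packets Correctly? A Logarithmic Age-of-Information Gap for Identical Terminals at Constant Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When terminals buffer randomly generated status packets, a scheduler must weigh the age-of-information (AoI) reduction that a packet offers against the time that it has already waited. The Whittle index of Jiang, Krishnamachari, Zhou and Niu fixes an exchange rate between the two, although it comes from a model in which no packet is ever sent after waiting. We ask whether this rate is the right one. We consider $N$ identical terminals with Bernoulli arrivals of rate $\lambda$ on one reliable channel, in the regime $N\lambda\to\nu\in(1,\infty)$. We prove that the index policy is within an additive $O(\log N)$ of the optimal AoI. This is much closer than Whittle's relaxation can certify: the optimum exceeds the relaxed bound by a term of order $N^{1/3}$, whose constant we determine. If the index is computed with the rate $\rho\lambda$ for a fixed $\rho>0$, which affects only the ranking of stale packets, that term is asymptotically multiplied by $(\rho+2)/(3\rho^{1/3})$. Hence $\rho=1$ is the unique best choice. In the same regime, scheduling the largest AoI reduction loses $\Omega(\sqrt N)$, and index-prioritized random access with cost-free contention loses $\Omega(\sqrt N/\log N)$ for every positive threshold.
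\end{abstract}

\section{Introduction}
A monitor that follows many sensors over one wireless channel needs its knowledge of each of them to be recent. The age-of-information (AoI) \cite{kaul} measures this by the time elapsed since the newest delivered status was generated. If packets are generated at random and each terminal stores its latest one, a terminal is described by two numbers: the age $a$ of the stored packet, and the AoI reduction $d$ that delivering it would bring. Jiang \emph{et al.} \cite{jiang} gave a closed-form Whittle index $m(a,d)$ for this problem and built on it the index-prioritized random access policy (IPRA). They singled out as the hardest case the regime in which the number of terminals $N$ and the mean inter-arrival time $1/\lambda$ grow in proportion.

The new feature of that index is its dependence on $a$, and this dependence has a curious origin. In the decoupled model of \cite{jiang}, a packet is sent when $d$ reaches a threshold that is nondecreasing in $a$. Since $d$ does not change while a packet waits, a packet is sent either on arrival or never. The values $m(a,d)$ with $a\ge2$ therefore price transmissions that the decoupled model does not make. In the real system, packets wait because they compete for the channel, and this competition is what decoupling removes. It is natural to ask whether the index nevertheless discounts stale packets at the right rate.

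In this paper, we answer this question for identical terminals with $N\lambda\to\nu\in(1,\infty)$. We first find the optimal AoI up to an additive $O(\log N)$ and show that the index policy attains it (Theorem~\ref{t1}). We then show that changing the discount rate by any constant factor costs order $N^{1/3}$ (Theorem~\ref{t2}). Finally, we show that two simplifications of the index cost more still: ignoring $a$, and comparing the index with a single threshold, as an idealized IPRA does (Theorem~\ref{t3}).

\subsection{Related Work}
Hsu \cite{hsu} derived the index without buffers, and Sun \emph{et al.} \cite{sun} extended \cite{jiang}. In \cite{jiang,sun}, the near-optimality of the index policy is supported by simulation. For the present model, round-robin scheduling has AoI $1/\lambda+(N-1)/2$, and no policy does better than $\max\{(N+1)/2,1/\lambda\}$ \cite{rr}. These bounds differ by order $N$ in our regime. Kadota and Modiano \cite{kadota} prove constant-factor guarantees for randomized and Max-Weight policies. Chen \emph{et al.} \cite{chen} obtain first-order asymptotics for random access when $N\lambda\le1/e$ or $N\lambda\to\infty$.

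Proofs of asymptotic optimality for Whittle's policy \cite{whittle} usually compare it with the relaxed problem. The theorem of Weber and Weiss \cite{weber} assumes a fixed finite arm, a number of channels proportional to $N$, and a global attractor, so it does not apply here. For AoI, Maatouk \emph{et al.} \cite{maatouk} and Kriouile \emph{et al.} \cite{kriouile} prove first-order optimality in settings with proportionally many channels and packets generated at will. Yan \emph{et al.} \cite{yan} go below the relaxation gap for finite-horizon restless bandits, using a policy designed from a Gaussian approximation. We know of no earlier proof that the index policy of \cite{jiang} is optimal in our regime even to first order.

The exponents $1/3$ and $1/2$ have a precedent in the work of Kim and Randhawa \cite{kim} on dynamic and static pricing in large queues. Our constant is the expected maximum of Brownian motion with parabolic drift, studied in \cite{daniels,groeneboom,janson}. The proofs also use the classical optimality of greedy scheduling for unit jobs and Kingman's second-moment argument \cite{kingman}.

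\section{System Model and Problem Formulation}
We use the model of \cite{jiang} with equal arrival rates. In every slot, each of $N$ terminals receives a packet with probability $\lambda$, independently of everything else. A new packet replaces any buffered one. After the arrivals, at most one terminal delivers its packet, without error. A policy may be randomized and may use the whole past and present of all terminals.

\subsection{Status Update Process}
The \emph{stamp} of a packet is the slot in which it arrives. Consider a terminal in slot $t$. Let $g$ be the stamp of its last packet delivered before $t$, and let $s\le t$ be the stamp of its newest packet. Define
\[
\eta=t-g,\qquad \alpha=t-s,\qquad d=s-g=\eta-\alpha .
\]
We call $\alpha$ the \emph{wait} and $d$ the \emph{gain} of the packet. In the notation of \cite{jiang}, $a=\alpha+1$. An empty buffer has $d=0$. The gain of a packet equals $\eta$ on arrival and stays fixed while the packet is buffered. In the next slot, $\eta$ becomes $\alpha+1$ if the packet is delivered and $\eta+1$ otherwise. This is the post-action AoI of \cite{jiang}, so the objective, from an arbitrary fixed initial state, is
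\[
\Delta_\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N\E\,\eta_n(t),\qquad \Delta^*=\inf_\pi\Delta_\pi .
\]

\begin{assump}\label{as}
Throughout, $N\to\infty$ and $N\lambda\to\nu\in(1,\infty)$.
\end{assump}

Put $\mu=1/\lambda$, $\beta=N-\mu$ and $\kappa=\beta/\mu$. Then $\mu$ and $\beta$ are of order $N$, and $\kappa\to\nu-1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\nu$ and on the fixed parameters $\rho,r$ below, and all estimates are for large $N$.

\subsection{Index Policies}
For $x\ge1$, let
\[
\psi(\alpha,x)=\tilde\alpha\Big(x-\frac{\tilde\alpha+1}{2}\Big),\qquad \tilde\alpha=\min\{\alpha,x-1\}.
\]
This function is nondecreasing in both arguments, and $\tilde\alpha x/2\le\psi\le\alpha x$.

\begin{defi}
Fix $\rho>0$. The \emph{index} of a buffered packet is the unique $x\ge1$ with
\begin{equation}\label{index}
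d=x+\rho\lambda\,\psi(\alpha,x).
\end{equation}
The policy $\pi_\rho$ delivers a packet of largest index whenever one is buffered. Ties are broken arbitrarily.
\end{defi}

For $\rho=1$, solving \eqref{index} in the cases $x>a$ and $x\le a$ shows that $\frac12x^2+(\frac1\lambda-\frac12)x$ is exactly the index $m(a,d)$ of \cite[Theorem 3]{jiang}. Thus $\pi_1$ is the index policy of that paper, and $\pi_\rho$ is the same policy computed with $\rho\lambda$ in place of $\lambda$. A fresh packet has $x=d$ for every $\rho$. The index is nonincreasing while the packet waits, and
\begin{equation}\label{xd}
x\le d\le(1+\rho\lambda\alpha)\,x .
\end{equation}

\section{Optimal AoI and the Index Policy}
In this section, we first split the AoI of an arbitrary policy into a main term and nonnegative losses. We then determine the smallest possible total loss.

\subsection{Decomposition of the AoI}
A \emph{steady state} is a stationary process of states and decisions, indexed by $t\in\mathbb Z$, that obeys the above dynamics and in which the arrivals of each slot are independent of the past. Its AoI is $\Delta=\frac1N\E\sum_n\eta_n$.

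\begin{lemma}\label{lstat}
Every policy with $\Delta_\pi<\infty$ yields a steady state with $\Delta\le\Delta_\pi$. If the policy maximizes a fixed function of $(\alpha,d)$, or draws its decision from a fixed state-dependent law, so does the steady state. For $\pi_\rho$, one can take $\Delta=\Delta_{\pi_\rho}<\infty$ and $\E\max_n\eta_n^2=O(N^4)$.
\end{lemma}
\begin{IEEEproof}
Average the laws of the state--decision pair over slots $1,\dots,T$, along a sequence of $T$ that attains $\Delta_\pi$. These averages are tight, because $\sum_n\eta_n$ has finite sublevel sets. A subsequential limit is invariant for the Markov chain that draws decisions from the limit's conditional law given the state. The stationary version of this chain has the first two properties, the inequality being Fatou's lemma.

Under $\pi_\rho$, suppose that a terminal with the largest $\eta$ has an arrival. By \eqref{xd}, a terminal with the largest $\eta$ then delivers a fresh packet. This happens with conditional probability at least $\lambda$ in every slot, and $N$ such slots refresh all terminals. Hence $\Pr\{\max_n\eta_n(t)>k\}\le\Pr\{\mathrm{Bin}(k,\lambda)<N\}$ for $k<t$. Together with $\eta_n(t)\le\eta_n(1)+t$, this gives uniform integrability and the moment bound.
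\end{IEEEproof}

From now on we work in a steady state with $\Delta<\infty$. Inside expectations and probabilities, $(\alpha,d)$ refers to the packet delivered in a given slot. A slot without a delivery is treated as delivering a dummy packet with $\alpha=d=0$. Define
\[
\Delta_0=\frac N2+\frac{\mu^2}{2N},\qquad \Gamma=\Delta-\Delta_0+1,\qquad w(y)=\int_0^y(\beta-u)^+du,
\]
and the \emph{selection loss}
\[
G=\lambda\,\E\sum_n(\eta_n-\beta)^+-\E(d-\beta).
\]
For $y\ge0$, write the number of terminals with $\eta_n(t)>y$ as
\[
n_t(y)=N-\lfloor y\rfloor+e_t(y).
\]
Since at most one packet is delivered per slot, $e_t(y)\ge0$.

\begin{lemma}\label{ldec}
In every steady state, $G\ge\E(\beta-d)^+$ and, for some $\xi\in[0,N/2]$,
\begin{equation}\label{dec}
N(\Delta-\Delta_0)=\mu G+\E\,w(\alpha)+\tfrac12\E\big((\beta-\alpha-d)^+\big)^2+\xi .
\end{equation}
Moreover, for $0\le y\le\beta$,
\begin{equation}\label{apriori}
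\E(\beta-d)^++\E\min\{\alpha,\beta\}+\E\,e_t(y)\le C\Gamma .
\end{equation}
Finally, packets of any one given gain arrive at rate at most $\lambda$.
\end{lemma}
\begin{IEEEproof}
The first term of $G$ is the rate at which the quantity $(d-\beta)^+$ arrives. It is at least the rate $\E(d-\beta)^+$ at which that quantity is delivered, so $G\ge\E(\beta-d)^+$. For a Lipschitz function $\phi$, stationarity gives
\begin{equation}\label{bal}
\E\sum_n[\phi(\eta_n)-\phi(\eta_n-1)]=\E[\phi(\alpha+d)-\phi(\alpha)].
\end{equation}
Taking $\phi(y)=y$ gives $\E d=N$, so $\E\sum_n(\eta_n-\beta)^+=\mu G+\mu^2$. Taking $\phi=w$ gives
\[
\E\sum_n(\beta-\eta_n)^++\xi=\tfrac12\beta^2-\tfrac12\E\big((\beta-\alpha-d)^+\big)^2-\E\,w(\alpha).
\]
Now \eqref{dec} follows from $\eta=\beta+(\eta-\beta)^+-(\beta-\eta)^+$. For an integer $j$, taking $\phi(y)=\min\{y,j\}$ gives $\E\,e_t(j)=\E[\min\{\alpha,j\}+(j-\alpha-d)^+]$. With \eqref{dec} and $w(\alpha)\ge\frac\beta2\min\{\alpha,\beta\}$, this proves \eqref{apriori}. Finally, $\phi(y)=\ind\{y\ge j\}$ on the integers shows that on average at most one terminal has $\eta_n=j$.
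\end{IEEEproof}

\begin{remark}
Up to $O(1)$, $\Delta_0$ is the value of Whittle's relaxation, which allows one delivery per slot on average. The relaxed solution sends a packet on arrival if its gain exceeds about $\beta$. In \eqref{dec}, $G$ charges for dropping packets above this level and for sending packets below it, while $w(\alpha)\approx\beta\alpha$ charges for waiting.
\end{remark}

\subsection{Performance of the Index Policy}
Let $B$ be a two-sided standard Brownian motion. By \cite[(1.7), (2.5)]{janson}, for $\gamma>0$,
\begin{equation}\label{chi}
\E\max_{u\in\mathbb R}\,(B(u)-\gamma u^2)=\chi\,(2\gamma)^{-1/3},\qquad\chi=0.99619\ldots,
\end{equation}
and the maximum has a finite second moment. Define
\[
\Phi=\chi\,\frac{(\beta\mu)^{2/3}}{N}\sim\chi\Big(\frac{\nu-1}{\nu^2}\Big)^{2/3}N^{1/3}.
\]

\begin{theorem}\label{t1}
For identical terminals under Assumption~\ref{as},
\[
\Delta^*=\frac N2+\frac1{2N\lambda^2}+\Phi+O(\log N),\qquad
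\Delta_{\pi_1}-\Delta^*=O(\log N).
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{dec}, delivering in slot $t$ a packet with stamp $s$ is worth about $\mu d-\beta(t-s)$, up to a constant. If every slot is used, the terms $-\beta t$ add up to a fixed amount. It remains to maximize the sum of the static scores $d+\kappa s$ over the delivered packets, which the greedy rule does on every sample path. Near $x=\beta$, the index orders packets by almost exactly this score.

The proof turns this picture into a counting identity valid for every policy. It then shows that the index policy reaches the region where the picture is accurate, and bounds the errors caused by nonlinearity and packet replacement. See Appendix~\ref{a1} for details.
\end{IEEEproof}

\begin{remark}
The relative gap of the index policy is $O(N^{-1}\log N)$. A comparison with the relaxed bound cannot certify a relative gap below order $N^{-2/3}$ for any policy. No attractor or recurrence condition is assumed.
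\end{remark}

The next theorem shows that this accuracy depends on the discount rate.

\begin{theorem}\label{t2}
For identical terminals under Assumption~\ref{as} and every fixed $\rho>0$,
\[
\Delta_{\pi_\rho}=\Delta_0+\Big(\frac{\rho+2}{3\rho^{1/3}}+o(1)\Big)\Phi .
\]
In particular, $\Delta_{\pi_\rho}-\Delta^*$ is of order $N^{1/3}$ for every $\rho\ne1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a2}.
\end{IEEEproof}

\begin{remark}
The proof shows that selection contributes $\frac13\rho^{2/3}\Phi$ and waiting contributes $\frac23\rho^{-1/3}\Phi$, up to $o(\Phi)$. The minimum is flat: using twice the true arrival rate raises the second-order term by about $6\%$.
\end{remark}

\section{Max-Gain Scheduling and Index-Prioritized Random Access}
We now consider two simpler rules. The \emph{max-gain} policy delivers a packet of largest $d$, so it does not discount at all. For identical terminals it is the Max-Weight policy of \cite{kadota,chen} and the myopic benchmark of \cite{rr}.

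IPRA \cite{jiang} uses the correct index, but only to decide whether a terminal may contend. We study it without contention overhead. In \emph{ideal IPRA}, a packet is \emph{eligible} if its index, with $\rho=1$, is at least a threshold $\theta\ge1$. This covers every positive threshold on $m(a,d)$. In each slot, one eligible packet is chosen uniformly at random and delivered. If there is none, the slot is idle.

\begin{theorem}\label{t3}
For identical terminals under Assumption~\ref{as}, there is $c>0$ such that, for all large $N$,
\[
\Delta_{\mathrm{max\text{-}gain}}-\Delta^*\ge c\sqrt N,\qquad
\inf_{\theta\ge1}\Delta_{\mathrm{ideal\ IPRA}}-\Delta^*\ge c\,\frac{\sqrt N}{\log N}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a3}.
\end{IEEEproof}

\begin{remark}
Both bounds are of smaller order than the AoI itself, so they are consistent with the simulations in \cite{jiang}. They show that, for large $N$, even an index computed with a rate that is wrong by a constant factor outperforms these two rules. We do not prove matching upper bounds.
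\end{remark}

\section{Conclusions}
For identical terminals at constant overload, the index of \cite{jiang} discounts stale packets correctly, in the following sense. (a) The index policy is within $O(\log N)$ of the optimum, which itself lies order $N^{1/3}$ above the relaxed bound. (b) Rescaling the discount by any constant other than one costs order $N^{1/3}$. (c) Max-gain scheduling and ideal IPRA lose at least order $\sqrt N/\log N$.

Our proof uses the fact that at least $N-y$ terminals have AoI above $y$, and it needs equal arrival rates to turn this into a supply of valuable packets. Unequal rates, unreliable channels, and the boundary cases $N\lambda\to1$ and $N\lambda\to\infty$ are not covered.

\appendices
\section{Proof for Theorem \ref{t1}}\label{a1}
Let $L=\lceil N^{2/3}(\log N)^{1/3}\rceil$, so that $L^3/N^2\sim\log N$. Let $M=2KL$, where $K$ is a sufficiently large integer constant.

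\subsection{A Counting Identity}
Fix $r>0$. Call a packet with stamp $s$ and gain $d$ \emph{marked} if
\[
d>\beta-r\kappa s .
\]
A dummy packet has its own slot as its stamp, so it is unmarked in all slots $t\le M$. Let $Z_t$ be the number of marked real packets that arrive in slot $t$. Let $b_t$ indicate that the packet delivered in slot $t$ is marked. Define a two-sided walk by $S(0)=0$ and $S(t)-S(t-1)=1-Z_t$, and put
\[
U(\tau)=\sum_{t\le\tau}(Z_t-b_t),\qquad I(\tau)=\sum_{t>\tau}(1-b_t).
\]
For $\tau\le M$, $U(\tau)$ counts the marked packets that have arrived but have not been delivered by the end of slot $\tau$. Each of them is either still buffered or already replaced.

\begin{prop}\label{pid}
In every steady state, $H=S(\tau)+U(\tau)+I(\tau)$ does not depend on $\tau$, and
\[
\mu G+r\beta\,\E\alpha=r\beta\,\E H+O(N).
\]
\end{prop}
\begin{IEEEproof}
The increments of $S$, $U$ and $I$ at $\tau$ are $1-Z_\tau$, $Z_\tau-b_\tau$ and $b_\tau-1$, which sum to zero. At $\tau=0$,
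\[
H=\sum_{t\le0}Z_t-\sum_t(b_t-\ind\{t>0\}).
\]
Write $u(d)=(d-\beta)/(r\kappa)$. A packet is marked if and only if $s+u(d)>0$. Shifting each summand to slot $0$ by stationarity gives
\[
\E H=\lambda\,\E\sum_n\lceil u(\eta_n)\rceil^+-\E\lceil u(d)-\alpha\rceil .
\]
The sums converge absolutely in mean because $\Delta<\infty$. Removing the ceilings changes the right side by $O(1)$. Multiplying by $r\beta=r\kappa\mu$ completes the proof.
\end{IEEEproof}

For $|t|\le M$, let $Z^\circ_t$ count the arrivals in slot $t$ at the $N-\lfloor\beta-r\kappa t\rfloor$ terminals with the largest $\eta_n(t)$, with ties broken by label. These terminals are known before the arrivals. Hence, under every policy, the $Z_t^\circ$ are independent binomial variables, and
\begin{equation}\label{zz}
Z_t\ge Z_t^\circ,\qquad \E(Z_t-Z_t^\circ)=\lambda\,\E\,e_t(\beta-r\kappa t).
\end{equation}
Let $S^\circ$ be the walk built from $Z^\circ$ in the same way as $S$.

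\begin{lemma}\label{lwalk}
$r\beta\,\E\max_{|t|\le M}S^\circ(t)=r^{2/3}N\Phi+O(N\log N)$.
\end{lemma}
\begin{IEEEproof}
Put $\gamma=r\lambda\kappa/2$ and $\Lambda(t)=t-\E S^\circ(t)=t+\gamma t^2+O(1)$. A Bernoulli variable of mean $\lambda$ can be coupled to a Poisson variable of the same mean with expected distance at most $\lambda^2$. Since $MN\lambda^2=o(1)$, we may replace $S^\circ(t)$ by $t-\Pi(\Lambda(t))$, where $\Pi$ is a two-sided unit Poisson process.

The Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, \cite[Ch.~7, Sec.~5]{ek} provides a Brownian motion $B$ with
\[
\Pr\Big\{\sup_{|u|\le T}|u-\Pi(u)-B(u)|>C\log T+y\Big\}\le Ce^{-cy}\qquad(T\ge2,\ y>0).
\]
Also $\gamma\Lambda(t)^2-\gamma t^2=O(\gamma^2M^3)=O(\log N)$. Up to an error of mean $O(\log N)$, we are therefore maximizing $B(u)-\gamma u^2$ over the points $u=\Lambda(t)$. These points lie in $[-2M,2M]$, have spacing at most $2$, and span $[-M/2,M/2]$. Filling in the gaps changes the expected maximum by $O(\sqrt{\log N})$.

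By time inversion and reflection, the probability that $B(u)>\gamma u^2$ for some $|u|\ge M/2$ is at most $2\exp(-\gamma^2M^3/16)$. This is below $N^{-2}$ for large $K$. By the Cauchy--Schwarz inequality, extending the maximum to $\mathbb R$ changes its mean by $o(1)$. Now use \eqref{chi} and $r\beta(2\gamma)^{-1/3}=(r\beta\mu)^{2/3}$.
\end{IEEEproof}

\subsection{Lower Bound for All Policies}
\begin{prop}\label{plow}
For fixed $r>0$, every steady state satisfies
\[
\mu G+r\beta\,\E\min\{\alpha,2M\}\ge r^{2/3}N\Phi-C(N\log N+L\Gamma).
\]
\end{prop}
\begin{IEEEproof}
Let $|\tau|\le M$. Consider a packet with stamp at most $-M$ that is delivered after slot $M$. If it is marked, it is counted in $U(\tau)$. Otherwise its delivery slot is counted in $I(\tau)$. The expected number of such packets is $\E(\alpha-2M)^+$. Choosing $\tau$ to maximize $S$ gives
\[
\E H\ge\E\max_{|\tau|\le M}S(\tau)+\E(\alpha-2M)^+ .
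\]
For $|\tau|\le M$, we have $S(\tau)\ge S^\circ(\tau)-\sum_{t=1}^M(Z_t-Z_t^\circ)$. By \eqref{zz} and \eqref{apriori}, the last sum has mean at most $C\lambda M\Gamma$. Apply Proposition~\ref{pid} and Lemma~\ref{lwalk}.
\end{IEEEproof}

We claim that every steady state satisfies
\begin{equation}\label{lower}
\Delta\ge\Delta_0+\Phi-C\log N .
\end{equation}
We may assume $\Gamma\le\Phi+1$, so that $L\Gamma=O(N\log N)$. Since $w(\alpha)\ge(\beta-M)\min\{\alpha,2M\}$, \eqref{dec} and \eqref{apriori} give
\[
N(\Delta-\Delta_0)\ge\mu G+\beta\,\E\min\{\alpha,2M\}-CM\Gamma .
\]
Proposition~\ref{plow} with $r=1$ proves \eqref{lower}. By Lemma~\ref{lstat}, the same bound holds for $\Delta^*$.

\subsection{Concentration Estimates}
Let $\mathcal B_t$ be sets of terminals, each determined before the arrivals of slot $t$. Over a given interval of slots, let $Z$ count the arrivals at these sets, and put $\Lambda=\lambda\sum_t|\mathcal B_t|$. For $|u|\le1$, the process $\exp(u(Z-\Lambda)-u^2\Lambda)$ is a supermartingale in the right endpoint of the interval. Hence, for each $u\in(0,1]$,
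\begin{equation}\label{conc}
|Z-\Lambda|\le u\Lambda+100\,u^{-1}\log N
\end{equation}
except with probability $2N^{-100}$. We use fewer than $N^{40}$ instances of \eqref{conc}, all within the slots $|t|\le N^3$. Let $\Omega$ be the event that all of them hold, so that $\Pr(\Omega^c)\le N^{-50}$. On $\Omega$, any interval of $k$ slots contains at most $C(k+\log N)$ arrivals, and every terminal has an arrival in any $N^2$ consecutive slots. Two further consequences will be used.

\emph{(A) Repeats.} Take $k$ slots that form at most two intervals. Call an arrival a \emph{repeat} if its terminal had an earlier arrival in these slots. There are at most $C(k^2/N+\log N)$ repeats. This is \eqref{conc} with $u=1$, where $\mathcal B_t$ consists of the at most $C(k+\log N)$ terminals that have already had an arrival.

\emph{(B) Drift.} Suppose that $0\le W\le N$ and $W(t)\le(W(t-1)+Y_t-1)^+$, where $Y_t$ counts the arrivals at $\mathcal B_t$. Let $v\ge0$ and $N^{-1/2}\le\delta\le1$. Suppose that, from some time on, $\lambda|\mathcal B_t|\le1-\delta$ whenever $W(t-1)>v$. Then, starting at most $N^2$ slots later,
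\[
W\le v+C\delta^{-1}\log N,
\]
and $W\le v$ at least once in every $C\delta^{-2}\log N$ slots. Indeed, by \eqref{conc} with $u=\delta/2$, the change of $W$ over $k$ steps spent above $v$ is at most $-\delta k/2+C\delta^{-1}\log N$. So the first excursion above $v$ ends within $N^2$ slots. Each later one starts below $v+C\log N$.

\subsection{Behavior of the Index Policy}
Consider a steady state of $\pi_\rho$. Let $W_y(t)$ be the number of packets with index above $\beta+y$ that remain buffered after slot $t$.

\begin{lemma}\label{lloc}
There are a constant $\varepsilon>0$ and an integer $\theta\in[\beta-CL,\beta]$ such that, on $\Omega$, the following hold for all $|t|\le N$. The constants do not depend on $K$.
\begin{itemize}
\item[(i)] A packet is delivered in slot $t$, and it has $x\ge\theta$ and $\alpha\le CL$.
\item[(ii)] Every buffered packet has $\alpha\le CL$ or $d\le\beta+CL$.
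\item[(iii)] The number $W(t)$ of packets with $x\ge\theta$ that remain after slot $t$ is at most $CL^2/N$.
\item[(iv)] $e_t(\beta+y)\le C(L^2+y^2)/N$ for $0\le y\le4\varepsilon N$, and $n_t(\beta+y)\le\mu-y/2$ for $4L\le y\le4\varepsilon N$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We start at slot $-N^3$, assuming nothing about the state there. We improve a bound on $W$ in $O(\log N)$ rounds, each of which takes $O(N^2)$ slots. Each bound remains valid until slot $N^3-2N$.

\emph{Step 1: a floor for the delivered index.} Consider the $L$ slots ending at $t$, and the packets with $d>\beta-C_0L$ that arrive in them. Since $e\ge0$, their compensator $\Lambda$ lies between $L+C_0\lambda L^2$ and $N\lambda L$. By \eqref{conc} with $u=L/N$, there are at least $L+C_0\lambda L^2-CL^2/N$ of them. By the end of slot $t$, at most $L$ are delivered and, by (A), at most $CL^2/N$ are replaced. For a large constant $C_0$, one of them therefore remains. By \eqref{xd}, its index is at least $\theta=\lfloor\beta-C_1L\rfloor$ for a suitable constant $C_1$. Hence every slot delivers a packet with $d\ge x\ge\theta$.

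Let $Q(t)$ count the packets with stamp at most $t$ that are delivered in $(t,t+2N]$. Indices do not increase, so $Q(t)\le W(t)$. We claim that, for integers $0\le j\le2\theta$,
\begin{equation}\label{ebound}
e_t(j)\le Q(t-j-1)+C\big(((j-\theta)^+)^2/N+\log N\big).
\end{equation}
Of the $j$ deliveries in $[t-j,t)$, all but at most $Q(t-j-1)$ have stamps in $[t-j,t)$, and the terminals that make them have $\eta(t)\le j$. Successive delivered stamps of one terminal differ by at least $\theta$. So no terminal makes three of these deliveries. A terminal that makes two has an arrival in $[t-j,t-\theta)$ and another in $[t-j+\theta,t)$. Now (A) gives \eqref{ebound}.

\emph{Step 2: reduction of $W$ to $\varepsilon N$.} Fix $\varepsilon>0$, and suppose that $W\le z$ from some time on, where $\varepsilon N\le z\le N$. If $Q(t)\ge z/2$, then at least $z/4$ of the packets counted in $W(t)$ stay buffered through the next $\lfloor z/4\rfloor$ slots. Apply \eqref{conc} to the terminals that still hold one of the packets counted in $W(t)$. It shows that at least $c\varepsilon^2N$ of these packets are replaced, and hence never delivered. Whether or not $Q(t)\ge z/2$, we obtain $Q(t)\le z-4\delta N$ for a constant $\delta=\delta(\varepsilon)>0$.

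A terminal can join those counted in $W$ only through an arrival while $\eta\ge\theta$, and all counted terminals have $\eta\ge\theta$. So $W$ satisfies the recursion in (B) with
\[
|\mathcal B_t|=n_t(\theta-1)-W(t-1)\le\mu+CL+Q(t-\theta)-W(t-1),
\]
by \eqref{ebound}. If $W(t-1)>z-2\delta N$, this gives $\lambda|\mathcal B_t|\le1-\delta$. By (B), the bound improves to $W\le z-\delta N$. Starting from $z=N$, a bounded number of rounds gives $W\le\varepsilon N$.

\emph{Step 3: contraction.} Suppose that $W\le z$ from some time on, where $L\le z\le\varepsilon N$. The constants $C$ in this step do not depend on $\varepsilon$, and we take $\varepsilon$ small in terms of them. By \eqref{ebound},
\begin{equation}\label{nbound}
n_t(\beta+y)\le\mu-y+1+z+Cy^2/N\le\mu-y/2\qquad(4z\le y\le4\varepsilon N).
\end{equation}
Apply (B) to $W_{4z}$, with $v=0$, $\delta=2\lambda z$, and $\mathcal B_t$ the set of terminals with $\eta>\beta+4z$. We find that $W_{4z}\le CN\log N/z\le Cz^2/N$, and that $W_{4z}$ vanishes at least once in every $CL$ slots. Wait another $N^2$ slots, so that all packets from before this time are gone.

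From then on, a buffered packet either has $\alpha\le CL$, or had index at most $\beta+4z$ when its wait was at most $CL$. By \eqref{xd},
\begin{equation}\label{dich}
\alpha\le CL\quad\text{or}\quad d\le\beta+Cz .
\end{equation}
Suppose that the packet also has $x\ge\theta$. In the second case of \eqref{dich},
\[
\tfrac12\rho\lambda\theta\min\{\alpha,\theta-1\}\le\rho\lambda\psi(\alpha,\theta)\le d-\theta\le Cz .
\]
Since $\varepsilon$ is small, $\alpha\le Cz$ holds in both cases.

By \eqref{xd}, a packet counted in $W(t)$ but not in $W_{4z}(t)$ thus has $\alpha\le Cz$ and $|d-\beta|\le Cz$. Its terminal had one arrival within $Cz$ slots of $t-\beta$ and a later one within $Cz$ slots of $t$. By (A), there are at most $Cz^2/N$ such packets. Altogether,
\begin{equation}\label{contr}
W\le Cz^2/N\le z/2 .
\end{equation}
We may therefore replace $z$ by $\max\{z/2,L\}$ and repeat. A final round with $z=L$ gives (i)--(iv), by Step 1 and \eqref{ebound}--\eqref{contr}.
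\end{IEEEproof}

\subsection{Upper Bound for the Index Policy}
\begin{prop}\label{pup}
For fixed $\rho>0$, the steady state of $\pi_\rho$ from Lemma~\ref{lstat} satisfies
\begin{align}
\mu G+\rho\beta\,\E\alpha&\le\rho^{2/3}N\Phi+O(N\log N),\label{up1}\\
N(\Delta-\Delta_0)&=\mu G+\beta\,\E\alpha+O(N\log N).\label{up2}
\end{align}
\end{prop}
\begin{IEEEproof}
Mark packets with $r=\rho$. By Lemma~\ref{lstat} and the Cauchy--Schwarz inequality, any quantity bounded by $N^{10}\max_n\eta_n(0)$ has expectation $o(1)$ on $\Omega^c$. We use this below without comment.

Define the \emph{linear index} $\hat x=d-\rho\kappa\alpha$. A packet present in slot $t$ is marked if and only if $\hat x>\beta-\rho\kappa t$. From \eqref{index},
\begin{equation}\label{lin}
(1+\rho\lambda\alpha)(x-\beta)=\hat x-\beta+\rho\lambda(\alpha x-\psi(\alpha,x)).
\end{equation}
The last term is nonnegative, and it equals $\rho\lambda\alpha(\alpha+1)/2$ when $\alpha\le x-1$. In particular,
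\begin{equation}\label{close}
\alpha\le CL\ \text{ and }\ |x-\beta|\le CL\quad\Longrightarrow\quad|x-\hat x|\le CL^2/N .
\end{equation}
By (ii), on $\Omega$ every buffered packet with $\hat x\ge\beta-\rho\kappa M$ has $\alpha\le CL$.

\emph{Choice of $\tau$.} On $\Omega$, some slot in $(-M,-M/2]$ delivers an unmarked packet. To see this, put $y=\rho\kappa M/2$, which is at least $4L$ for large $K$. A marked packet delivered in this window has $d>\beta+y$. By (i) and (iii), at most $CL^2/N$ of these packets arrived before the window. By (iv) and \eqref{conc}, at most $(1-\lambda y/4)M/2+CN\log N/y$ arrived within it. Since $\lambda yM\ge cK^2L^2/N$, the total is below $M/2$ for large $K$.

We fix $K$ accordingly, and so large that, by (i), delivered packets have $\hat x>\beta-\rho\kappa M$ on $\Omega$. On $\Omega$, let $\tau$ be the last slot in $[-M,M]$ that delivers an unmarked packet. On $\Omega^c$, let $\tau=M$. In both cases $I(\tau)=I(M)$, so
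\begin{equation}\label{four}
H\le\max_{|t|\le M}S(t)+I(M)+U_1+U_2 .
\end{equation}
Here $U_1$ counts the marked packets still buffered after slot $\tau$, and $U_2$ counts the marked packets replaced by slot $M$. We bound the four terms in turn.

\emph{The walk.} We have $\max S\le\max S^\circ+\sum_{-M<t\le0}(Z_t-Z_t^\circ)$. By \eqref{zz} and (iv), the sum has mean at most $C\lambda ML^2/N=O(\log N)$.

\emph{Late unmarked deliveries.} By stationarity, $\E I(M)=\sum_{t>M}\Pr\{\hat x\le\beta-\rho\kappa t\}$, where $\hat x$ belongs to the packet delivered in slot $0$. These events are disjoint from $\Omega$, so $\E I(M)=o(1)$.

\emph{Misordered packets.} Work on $\Omega$. The packet delivered in slot $\tau$ has $\hat x\le\beta-\rho\kappa\tau$. By (i), \eqref{lin} and \eqref{close}, its index is at most $\beta-\rho\kappa\tau+CL^2/N$. A packet counted in $U_1$ has no larger index. It also has $\hat x>\beta-\rho\kappa\tau$, so $\alpha\le CL$ and, by \eqref{lin}, $x\ge\beta-CL$. Applying \eqref{close} to it gives
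\[
|s|\le CL,\qquad 0<d-(\beta-\rho\kappa s)\le CL^2/N .
\]
By the last statement of Lemma~\ref{ldec}, the expected number of all such arrivals is at most $C\lambda L^3/N$. Hence $\E U_1=O(\log N)$.

\emph{Replaced packets.} Let $F(y)$ count the packets with $\hat x>\beta+y$ that remain after slot $0$. A buffered packet is replaced in the next slot with probability $\lambda$. By stationarity,
\begin{equation}\label{u2}
\E U_2=\lambda\sum_{k>-M}\E F(\rho\kappa k).
\end{equation}
On $\Omega$, every packet counted in \eqref{u2} has $\alpha\le CL$. For $k\le M$, such a packet either is counted in $W(0)$ or, by \eqref{xd}, has $|d-\beta|\le CL$. By (iii) and Lemma~\ref{ldec}, $\E F(\rho\kappa k)\le CL^2/N$. These terms contribute $O(\log N)$ to \eqref{u2}. For $k>M$, \eqref{lin} gives $F(\rho\kappa k)\le W_y(0)$ on $\Omega$, where $y=\rho\kappa k/2\ge4L$.

We bound $\E W_y$ by Kingman's argument. Write $X=W_y(-1)$. Let $Y$ count the arrivals in slot $0$ with gain above $\beta+y$, and let $J=\ind\{X+Y\ge1\}$. Then $0\le W_y(0)\le X+Y-J$ and $XJ=X$. Comparing first and second moments gives $\E J\le\E Y$ and
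\[
2\,\E\big[X(1-\lambda n_0(\beta+y))\big]\le\E Y^2+\E J\le C\lambda\,\E\,n_0(\beta+y).
\]
By (iv) and the monotonicity of $n_0$, we have $1-\lambda n_0(\beta+y)\ge\frac\lambda2\min\{y,4\varepsilon N\}$ on $\Omega$. Therefore
\[
\E W_y\le C\,\frac{\E\,n_0(\beta+y)+N\,\E[X;\Omega^c]}{\min\{y,N\}} .
\]
Since $n_0\le N$, the terms of \eqref{u2} with $y\le N$ add up to $O(\log N)$. Those with $y>N$ add up to at most $C\lambda N^{-1}\E\sum_n\eta_n+o(1)$. Hence $\E U_2\le C(\log N+\Delta/N)$.

Inserting the four bounds in \eqref{four}, and using Proposition~\ref{pid} and Lemma~\ref{lwalk}, we get
\begin{equation}\label{almost}
\mu G+\rho\beta\,\E\alpha\le\rho^{2/3}N\Phi+C(N\log N+\Delta).
\end{equation}
Moreover, $0\le\beta\alpha-w(\alpha)\le\alpha^2/2$. By (i), both $\alpha$ and $(\beta-d)^+$ are at most $CL$ on $\Omega$. So Lemma~\ref{ldec} gives
\begin{equation}\label{linerr}
\big|N(\Delta-\Delta_0)-\mu G-\beta\,\E\alpha\big|\le CL(G+\E\alpha)+CN .
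\end{equation}
Together, \eqref{almost} and \eqref{linerr} imply $N(\Delta-\Delta_0)\le C(N^{4/3}+\Delta)$, so $\Delta=O(N)$. Now \eqref{almost} gives \eqref{up1} and $G+\E\alpha=O(N^{1/3})$. Then \eqref{linerr} gives \eqref{up2}.
\end{IEEEproof}

With $\rho=1$, Proposition~\ref{pup} yields $\Delta_{\pi_1}\le\Delta_0+\Phi+O(\log N)$. Together with \eqref{lower}, this proves Theorem~\ref{t1}.

\section{Proof for Theorem \ref{t2}}\label{a2}
By Proposition~\ref{pup}, $\Gamma=O(N^{1/3})$ under $\pi_\rho$. For every fixed $r>0$, Proposition~\ref{plow} then gives
\[
\mu G+r\beta\,\E\alpha\ge(r^{2/3}-o(1))N\Phi .
\]
By \eqref{up1}, equality holds at $r=\rho$. Subtracting,
\[
(r-\rho)\,\frac{\beta\,\E\alpha}{N\Phi}\ge r^{2/3}-\rho^{2/3}-o(1).
\]
Let $N\to\infty$, and then let $r\to\rho$ from each side. This shows that $\beta\,\E\alpha/(N\Phi)\to\frac23\rho^{-1/3}$, and consequently $\mu G/(N\Phi)\to\frac13\rho^{2/3}$. The formula follows from \eqref{up2}. Finally, $(\rho+1+1)/3\ge\rho^{1/3}$, with equality only at $\rho=1$.

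\section{Proof for Theorem \ref{t3}}\label{a3}
Since $\Delta^*-\Delta_0=O(N^{1/3})$, it suffices by Lemma~\ref{lstat} to prove the two lower bounds for $\Gamma$ in a steady state. We use the fact that a policy which rarely sends packets of low gain must cover shortages with packets that have waited.

\begin{lemma}\label{lwin}
Let $0\le y\le\beta/2$ and $N^{-1/2}\le\sigma=o(1)$. If $\Pr\{d\le\beta-y\}+\lambda y\le\sigma$, then $\Gamma\ge c/\sigma$.
\end{lemma}
\begin{IEEEproof}
For an integer $1\le k\le\beta$, let $Y$ count the arrivals with gain above $\beta-y$ in slots $1,\dots,k$. Each of these slots delivers one of those packets, or a packet with stamp at most $0$, or a packet with $d\le\beta-y$. Hence
\[
\E(k-Y)^+\le\E\min\{\alpha,k\}+k\Pr\{d\le\beta-y\}.
\]
As in \eqref{zz}, $Y$ exceeds a binomial variable $Y^\circ$ by an amount of mean $\lambda k\,\E e_t(\beta-y)\le C\Gamma$. Here $k\le\E Y^\circ\le k+\lambda k(y+1)$. The second and fourth moments of $Y^\circ$ give $\E(\E Y^\circ-Y^\circ)^+\ge c\sqrt k$. With \eqref{apriori}, we obtain $c\sqrt k\le C\Gamma+k\sigma$. Take $k=\lfloor(c'/\sigma)^2\rfloor$ for a small constant $c'$.
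\end{IEEEproof}

\subsection{Max-Gain}
Let $X$ count the packets with $d>\beta$ that remain after a slot. Its next value is $X+Y-J$, where $J=\ind\{X+Y\ge1\}$ and $Y$ counts the arrivals at the other terminals with $\eta>\beta$. Since $n_t(\beta)\ge\mu$, the conditional mean of $Y$ is at least $1-\lambda X$. Also $\Pr\{d\le\beta\}=\Pr\{J=0\}$.

The function $\phi(X)=((\sqrt N-X)^+)^2$ has a $2$-Lipschitz derivative. Write $Y-J=(Y-1)+\ind\{J=0\}$, and note that $J=0$ forces $X=0$. Stationarity of $\phi(X)$ gives
\[
0\le2\lambda\,\E[(\sqrt N-X)^+X]-2\sqrt N\,\Pr\{J=0\}+\E(Y-J)^2 .
\]
The first and last terms are $O(1)$, so $\Pr\{d\le\beta\}\le C/\sqrt N$. Lemma~\ref{lwin} with $y=0$ gives $\Gamma\ge c\sqrt N$.

\subsection{Ideal IPRA}
Here $\theta$ is the eligibility threshold. Assume $\Gamma\le\sqrt N$, as otherwise there is nothing to prove. Put $y=\sqrt N\log N$.

Suppose first that $\theta>\beta-y$. Then $d\le\beta-y$ only in idle slots, which have probability at most $C\Gamma/N$ by \eqref{apriori}. Lemma~\ref{lwin} gives $\Gamma\ge c\sqrt N/\log N$.

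Now suppose that $\theta\le\beta-y$. Eligible packets arrive at rate at least $\lambda(N-\theta)\ge1+\lambda y$. So at rate at least $\lambda y$ they are either replaced while eligible or \emph{expire}, meaning that their index falls below $\theta$. We bound both rates in terms of $V_t$, the number of eligible packets at the decision in slot $t$. The replacement rate is at most $\lambda\E V_t$.

By \eqref{conc}, except with probability $N^{-50}$, at most $C(k+\log N)$ packets have wait below $k$, for every $k\le N$. On this event, the average of $\min\{\alpha,\beta\}$ over the eligible packets is at least $cV_t-C\log N$. The delivered packet is chosen uniformly, so \eqref{apriori} gives
\begin{equation}\label{ev}
\E V_t\le C(\Gamma+\log N).
\end{equation}

Consider a packet that expires, and let $\alpha$ be its wait in its last eligible slot. By \eqref{index}, $\alpha<\theta$ and $\theta\le d\le\theta+\kappa(\alpha+1)$. Let $k_0=\lfloor c_0y\rfloor$ for a small constant $c_0$. By the last statement of Lemma~\ref{ldec}, expirations with $\alpha<k_0$ have rate at most $\lambda(\kappa k_0+1)\le\lambda y/2$.

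Next let $k_0\le k\le N$. Let $Y_k$ count the expirations with $k\le\alpha<2k$ whose last eligible slot lies in $(0,k]$. Each such packet arrived in $(-2k,0]$, and its terminal had an earlier arrival within $Ck$ slots of $-\theta$. By (A), $Y_k\le Ck^2/N$ except with probability $N^{-50}$.

For any packet, multiply the indicator that it is still undelivered by $\exp(\sum 1/V_t)$, where the sum is over its eligible slots so far. This is a supermartingale, because $(1-1/V)e^{1/V}\le1$. Except with probability $N^{-50}$, every packet counted in $Y_k$ therefore has $\sum1/V_t\le C\log N$ over at least $k$ slots in $(-2k,k]$. By the Cauchy--Schwarz inequality, $Y_k>0$ then forces $\sum_{-2k<t\le k}V_t\ge ck^2/\log N$. Outside the two exceptional events, we conclude that
\[
Y_k\le\frac{C\log N}{N}\sum_{-2k<t\le k}V_t .
\]
Since $Y_k\le Nk$ always, these expirations have rate $\E Y_k/k\le CN^{-1}\log N\;\E V_t+2N^{-49}$. Summing over $k=k_0,2k_0,4k_0,\dots$ and using \eqref{ev} gives
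\[
\frac{\lambda y}{2}\le\frac{C\log^2N}{N}\,(\Gamma+\log N).
\]
Hence $\Gamma\ge c\sqrt N/\log N$. No constant depends on $\theta$, and the proof is complete.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{jiang} Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?'' arXiv:1803.08189, 2018.
\bibitem{hsu} Y.-P. Hsu, ``Age of information: Whittle index for scheduling stochastic arrivals,'' arXiv:1801.03422, 2018.
\bibitem{sun} J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, ``Closed-form Whittle's index-enabled random access for timely status update,'' arXiv:1910.13871, 2019.
\bibitem{rr} Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, ``Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks,'' arXiv:1801.03975, 2018.
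\bibitem{kadota} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' in \emph{Proc. ACM MobiHoc}, 2019.
\bibitem{chen} X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, ``Age of information in random access channels,'' arXiv:1912.01473, 2019.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{weber} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' \emph{IEEE Trans. Wireless Commun.}, vol. 20, 2021.
\bibitem{kriouile} S. Kriouile, M. Assaad, and A. Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.
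\bibitem{yan} C. Yan, W. Wang, and L. Ying, ``Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation,'' arXiv:2410.15003, 2024.
\bibitem{kim} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol. 66, 2018.
\bibitem{daniels} H. E. Daniels and T. H. R. Skyrme, ``The maximum of a random walk whose mean path has a maximum,'' \emph{Adv. Appl. Probab.}, vol. 17, 1985.
\bibitem{groeneboom} P. Groeneboom, ``Brownian motion with a parabolic drift and Airy functions,'' \emph{Probab. Theory Related Fields}, vol. 81, 1989.
\bibitem{janson} S. Janson, G. Louchard, and A. Martin-L\"of, ``The maximum of Brownian motion with parabolic drift,'' \emph{Electron. J. Probab.}, vol. 15, 2010; arXiv:1002.0497.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
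\bibitem{kmt} J. Koml\'os, P. Major, and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. I,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 32, 1975.
\bibitem{ek} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\end{thebibliography}
\end{document}
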